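# The Constant in Barzdins's Lemma Is an Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two results on time-bounded Kolmogorov complexity contain a constant that depends on the time bound $t$. One is the fraction of the compressible strings that are $t$-bounded incompressible. The other is the rate of incompressibility of a r.e. set in Barzdins's lemma. For nondecreasing recursive $t$ we determine the lower limits of both, up to factors independent of $t$. The fraction is $\Theta(\pi)$, where $\pi$ is the probability that a universal probabilistic machine computes a total function dominating $t$. The rate is $\Theta(\pi\log(e/\pi))$ for the halting set of a standard universal machine, and no r.e. set has a rate of larger order. One r.e. set has rate $\Omega(2^{-k}/\log^2k)$ against all such time bounds with $k$-bit programs, and none has rate $\Omega(2^{-k}/\log k)$. If the set must be found effectively from $r$ programs, not all of which need be total, then the best rate is exactly that of a write-once memory written $r$ times with messages of equal length.

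## 1 Introduction

A string can have a short description and yet have no short description that can be unpacked quickly. To make this precise, fix a standard universal Turing machine $U$ (see Section 2). The *Kolmogorov complexity* $C(x|y)$ is the least length of a program $p$ with $U(p,y)=x$. For a number $s$, we define $C^s(x|y)$ likewise but admit only computations of at most $s$ steps. Its value is $\infty$ if there is no such computation. In this paper a *time bound* is a nondecreasing total recursive function $t$, and $C^t(x|y)$ means $C^{t(|x|)}(x|y)$. For background see [8].

### 1.1 Related Work

Let $\chi^A_{1:n}$ be the first $n$ bits of the characteristic sequence of a set $A$ of positive integers. Barzdins's lemma [2] on recursively enumerable (r.e.) sets can be stated as follows.

**Lemma 1.** (i) *If $A$ is r.e., then $C(\chi^A_{1:n}|n)\le\log n+O(1)$.*

(ii) *Some r.e. set $A$ admits, for each time bound $t$, a constant $c_t>0$ with $C^t(\chi^A_{1:n}|n)\ge c_tn$ for all large $n$.*

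Daylight, Koolen, and Vitányi [4] proved a counterpart for finite strings. Fix positive integers $k_0,k_1$. For large $n$, at least a constant fraction of the strings $x$ of length $n$ with $C(x|n)\le k_0\log n$ satisfy $C^t(x|n)\ge n-k_1$. They call this constant $c_t$ too. We ask how large the two constants really are, and whether they are the same.

The known proofs give lower bounds of the same kind. The proof in [4] includes a self-delimiting program for $t$ in the description of $x$. The usual proof of Lemma 1(ii) reserves a separate set of positions for each program. In both cases the guaranteed constants have a finite sum over all programs.

Hölzl, Kräling, and Merkle [7] showed that the r.e. Turing degrees containing a set as in Lemma 1(ii) are exactly the high ones. Moser and Stephan [10] characterized the degrees of linearly deep sequences by highness as well. These results concern the existence of positive constants and do not determine their size.

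Bienvenu, Desfontaines, and Shen [3], revisiting earlier work on approximations to the halting problem, show that the lower limit of an algorithm's error rate is always positive but can be arbitrarily small. Their argument also shows that neither constant can be independent of $t$. They further describe the number of late-halting programs by the busy beaver function.

We borrow several ideas. Our upper bounds wait until an enumeration passes a threshold just below its upper limit, as in Theorem 3.1(c) of [3]. Lemma 4 is an analogue, for total functions, of Andreev's series test for busy beaver functions [1]. Lemma 5 uses the potential method of Erdős and Selfridge [5]. The numbers $Z_r$ below come from the work of Rivest and Shamir [11] and Heegard [6] on write-once memories, whose cells can change from 0 to 1 but not back.

### 1.2 Present Results

Among the strings $x$ of length $n$ with $C(x|n)\le k_0\log n$, let $\delta(n,s)$ be the fraction with $C^s(x|n)\ge n-k_1$. The two constants are
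$$\delta(t)=\liminf_{n}\delta(n,t(n)),\qquad \beta_A(t)=\liminf_{n}\frac{\min\{n,\,C^t(\chi^A_{1:n}|n)\}}{n}.$$
Let $K=\{p\ge 1: U(p,\epsilon)\text{ halts}\}$ be the halting set, where $\epsilon$ is the empty string. A total function $f$ *dominates* $t$ if $f(n)>t(n)$ for all large $n$. Let $\pi(t)$ be the probability that a universal probabilistic machine computes a total function that dominates $t$. A *$k$-bit time bound* is a time bound of the form $U(p,\cdot)$ with $|p|\le k$.

Write $H$ for the binary entropy function, and put $h(x)=x\log(e/x)$. Then $h(x)\sim H(x)$ as $x\to0$. Put $Z_0=\frac12$, and let $Z_{i+1}$ be the solution $z>Z_i$ of $zH(Z_i/z)=1$.

**Theorem 1.** *The constants implied by $\Theta$ and $O$ below do not depend on $n$, $s$, or $t$.*

(i) *Let $N$ be the least power of two with $N\ge n$. For all sufficiently large $n$ and all $s$,*
$$\min\{n,\,C^s(\chi^K_{1:n}|n)\}+\log n=\Theta\big(n\,h(\delta(N,s))+\log n\big).$$
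*The upper bound holds for every r.e. set in place of $K$, with a constant depending on the set* (Lemma 7).

(ii) *For all time bounds $t$,*
$$\delta(t)=\Theta(\pi(t)),\qquad \beta_K(t)=\Theta\big(h(\pi(t))\big).$$
*Each r.e. set $A$ satisfies $\beta_A(t)=O(h(\pi(t)))$, with a constant depending on $A$* (Lemma 3 and Corollary 1).

(iii) *Let $w(1),w(2),\ldots$ be a recursive sequence of nonnegative rationals. There is a $c>0$ with $\delta(t)\ge c2^{-k}w(k)$ for all $k$ and all $k$-bit time bounds $t$ if and only if*
$$\sum_k w(k)<\infty.$$
*There are a r.e. set $A$ and a $c>0$ with $\beta_A(t)\ge c2^{-k}w(k)$ for all $k$ and all $k$-bit time bounds $t$ if and only if*
$$\sum_k w(k)/k<\infty,$$
*and then one can take $A=K$* (Corollary 2).

(iv) *Let $r\ge1$. Consider algorithms that turn any $r$ programs $p_1,\ldots,p_r$ into an enumeration of a r.e. set $A$ such that $\beta_A(t)\ge c$ for every time bound $t$ among the partial functions $U(p_i,\cdot)$. Such an algorithm exists if and only if $c\le 1/Z_r$* (Lemma 8).

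Thus Barzdins's constant has the order of the entropy of the constant of [4]. Since $\pi(t)$ can be arbitrarily small, the ratio of the two is unbounded.

Item (iii) says that summable constants are the best possible guarantee in terms of program length for finite strings, but not for r.e. sets. For strings $w(k)=1/(k\log(k+1))$ is already too large. For r.e. sets $w(k)=1/\log^2(k+1)$ is attainable, and $w(k)=1/\log(k+1)$ is not.

The constants in item (iv) are $1,\ 0.772\ldots,\ 0.645\ldots$ for $r=1,2,3$. The number $Z_r$ is the asymptotic number of write-once cells needed per message bit for $r$ successive messages of equal length, and $1/Z_r\sim(\log r)/r$ [11, 6]. Reserving separate positions for the $r$ programs guarantees only $1/r$.

Corollary 3 strengthens the existence result of [7]: every high r.e. degree contains a r.e. set whose constants have the optimal order. After the preliminaries in Section 2, we treat finite strings in Section 3 and r.e. sets in Section 4. Section 5 proves item (iv), and Section 6 concludes.

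## 2 Preliminaries

Logarithms are binary. We identify the numbers $0,1,2,3,\ldots$ with the strings $\epsilon,0,1,00,\ldots$. A number $d\ge1$ has a self-delimiting code of $2\log d+O(1)$ bits.

By a *standard* universal machine we mean that for every Turing machine $T$ there is a string $\sigma$ with $U(\sigma p,y)=T(p,y)$ for all $p,y$, the two sides being undefined together. Printing $n$ bits takes at least $n$ steps. We assume nothing about the speed of simulation.

A *probabilistic machine* has as oracle an infinite sequence $X$ of fair coin flips, the same sequence for all inputs. The universal one, $V$, simulates the $i$th machine with oracle $X$ when its own oracle is $1^i0X$. We define $\pi(t)$ using $V$. Every fixed probabilistic machine therefore dominates $t$ with probability $O(\pi(t))$.

We use the formula for $h$ on $(0,1]$, and put $h(0)=0$ and $h(x)=h(1)$ for $x>1$. Then $h$ is continuous, nondecreasing, and concave. Hence
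$$h(x+y)\le h(x)+h(y),\qquad h(cx)\le c\,h(x)\quad(c\ge1).\tag{1}$$
We also use the estimates $(m/b)^b\le\binom mb\le(em/b)^b$ and $\log\binom mb=mH(b/m)+O(\log m)$.

A *schedule* is a total recursive function $\lambda(n,s)$, for $n\ge1$ and $s\ge0$, that has rational values in $[0,1]$ and is nondecreasing in $s$. Its limit and its *tail* are
$$\lambda(n)=\lim_s\lambda(n,s),\qquad\lambda^+(n,s)=\lambda(n)-\lambda(n,s).$$
Two schedules will recur. The first is
$$\gamma(n,s)=\frac{|\{x\in\{0,1\}^n:C^s(x|n)\le k_0\log n\}|}{2n^{k_0}}.$$
The second, $\mu(n,s)$, is the probability that on each of the inputs $0,\ldots,n$ the machine $V$ halts within $s$ steps with output at most $s$. As $n$ grows, $\mu(n)$ decreases to the probability $\alpha>0$ that $V$ computes a total function.

An oracle with which $V$ dominates $t$ is counted in $\mu^+(n,t(n))$ for all large $n$. By Fatou's lemma,
$$\pi(t)\le\liminf_n\mu^+(n,t(n)).\tag{2}$$
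For rational $q$, let $t_q(n)$ be the least $s$ with $\mu(n,s)\ge q$, and put $t_q(0)=0$. If $q<\alpha$, then $t_q$ is total. It is nondecreasing because $\mu(n,s)$ is nonincreasing in $n$. So it is a time bound, and (2) gives
$$\pi(t_q)\le\alpha-q.\tag{3}$$

## 3 Finite Strings

We first show that $\delta(n,s)$ is essentially the largest possible tail of a schedule. The diagonalization is that of [4], except that it is not given a time bound.

**Lemma 2.** *The following hold for all sufficiently large $n$ and all $s$.*

(i) $\delta(n,s)=O(\gamma^+(n,s))$.

(ii) *For a fixed schedule $\lambda$ and a fixed total recursive function $F$,*
$$\lambda^+(n,s)=O\big(\delta(n,F(n,s))+1/n\big).$$

*Proof.* (i) Fewer than $2n^{k_0}$ strings of length $n$ satisfy $C(x|n)\le k_0\log n$. At least $\Omega(n^{k_0})$ do, as one sees by padding strings of length $k_0\log n-O(1)$ with zeros. Once $n-k_1>k_0\log n$, every string counted in $\delta(n,s)$ is also counted in $\gamma^+(n,s)$.

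(ii) Let $d$ be a constant to be fixed below, and put $M=\lfloor n^{k_0}/2^d\rfloor$.

**Algorithm** $\mathcal A(n,d,m)$

**for** $j:=1,\ldots,m$ **do**

**Step 1.** Search for the least $s_j$ with $\lambda(n,s_j)>j/M$. Put $u=\max_{s\le s_j}F(n,s)$.

**Step 2.** Let $x_j$ be the first string of length $n$ that differs from $x_1,\ldots,x_{j-1}$ and satisfies $C^u(x_j|n)\ge n-k_1$. **od**

Output $x_m$. **End of Algorithm**

Step 1 succeeds exactly when $j<M\lambda(n)$. For large $n$ Step 2 then succeeds too, since fewer than $2^{n-1}+M$ strings are excluded. Every output satisfies
$$C(x_m|n)\le\log M+2\log d+O(1)\le k_0\log n-d+2\log d+O(1),$$
where the $O(1)$ term does not depend on $d$. Fix $d$ so that this is at most $k_0\log n$.

At least $M\lambda^+(n,s)-1$ integers $j$ satisfy $\lambda(n,s)<j/M<\lambda(n)$. For each of them $s_j>s$, so $C^{F(n,s)}(x_j|n)\ge n-k_1$. Therefore
$$\delta(n,F(n,s))\ge\frac{M\lambda^+(n,s)-1}{2n^{k_0}},$$
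which proves the claim. $\Box$

Let $\delta_2(t)=\liminf_k\delta(2^k,t(2^k))$ be the lower limit along the powers of two.

**Lemma 3.** *Both $\delta(t)$ and $\delta_2(t)$ are $\Theta(\pi(t))$, uniformly over all time bounds $t$.*

*Proof.* Lemma 2(ii) with $\lambda=\mu$ and $F(n,s)=s$, together with (2), gives $\pi(t)=O(\delta(t))$. Clearly $\delta(t)\le\delta_2(t)$. Put
$$\eta=\liminf_k\gamma^+(2^k,t(2^k)),\qquad\rho=\limsup_k\gamma(2^k),$$
so that $0\le\eta\le\rho\le1$. Lemma 2(i) gives $\delta_2(t)=O(\eta)$. It remains to prove $\eta=O(\pi(t))$. The following probabilistic algorithm does not depend on $t$.

**Algorithm** $\mathcal B(n)$

Regard the oracle as the binary expansion of a real $q\in[0,1]$. Search for $k,s$ with $2^k\ge n$ and $\gamma(2^k,s)>q$. Output $s$. **End of Algorithm**

Suppose $\rho-\eta<q<\rho$. Since $q<\rho$, the search succeeds for every $n$. Moreover,
$$\limsup_k\gamma(2^k,t(2^k))\le\rho-\eta<q.$$
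So for large $n$ the pair found satisfies $s>t(2^k)\ge t(n)$. Thus $\mathcal B$ dominates $t$ with probability at least $\eta$. $\Box$

**Lemma 4.** *Let $w$ be a recursive sequence of nonnegative rationals. There is a $c>0$ with $\pi(t)\ge c2^{-k}w(k)$ for all $k$ and all $k$-bit time bounds $t$ if and only if $\sum_kw(k)<\infty$.*

*Proof.* Suppose the sum is at most a positive integer $W$. Lay out consecutive intervals in $[0,1]$, one of length $w(k)/(2^{k+1}W)$ for each pair $(k,p)$ with $|p|\le k$. Consider the probabilistic machine that computes $U(p,n)+1$ when its oracle lies in the interior of the interval for $(k,p)$. It dominates each $k$-bit time bound with probability at least $w(k)/(2^{k+1}W)$.

Now suppose the sum diverges, and let $c>0$ be rational. For $k\ge d\ge1$ and $0\le y<2^{k-d}$ put
$$q(d,k,y)=\frac c2\Big(\sum_{d\le i<k}2^{-d}w(i)+y\,2^{-k}w(k)\Big).$$
A self-delimiting code of $d$, followed by $y$ written in exactly $k-d$ bits, determines $d$, $k$, and $y$. So the partial function $t_{q(d,k,y)}$ has a program of length $k-d+2\log d+O(1)$, where the $O(1)$ term does not depend on $d,k,y$. Fix $d$ so that this is at most $k$.

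List the pairs $(k,y)$ lexicographically. The values $q(d,k,y)$ start at $0$ and tend to infinity. From $(k,y)$ to the next pair they increase by $\frac c22^{-k}w(k)$. Take the last pair whose value $q$ is below $\alpha$. Then $w(k)>0$, the function $t_q$ is a $k$-bit time bound, and by (3),
$$\pi(t_q)\le\alpha-q\le\tfrac c2\,2^{-k}w(k)<c\,2^{-k}w(k).$$
Hence no $c>0$ works. $\Box$

## 4 From Finite Strings to R.E. Sets

Suppose we are told how many elements to enumerate at each stage, but may choose which ones. The next lemma chooses them so that, at every time simultaneously, the complexity of the final set is nearly that of a random choice of the elements still to come. One element can thus serve against many time bounds.

**Lemma 5.** *Let $I_1,I_2,\ldots$ be a recursive partition of the positive integers into consecutive nonempty finite intervals, called blocks. Let $\ell(j,s)\in\{0,\ldots,|I_j|\}$ be total recursive and nondecreasing in $s$, with limit $\ell(j)$. From these data one can effectively find a r.e. set $A$ with $|A\cap I_j|=\ell(j)$ for all $j$ such that*
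$$C^s(\chi^A_{1:n}|n)\ \ge\ \sum_{j\in J}\left(\log\binom{|I_j|-\ell(j,s)}{\ell(j)-\ell(j,s)}-7\log n\right)\tag{4}$$
*for all $n\ge2$, all $s$, and every set $J$ of indices of blocks contained in $[1,n]$.*

*Proof.* If $s<n$, then the left side of (4) is infinite. Otherwise every $j\in J$ satisfies $j\le n\le s$. We may therefore reset $\ell(j,s)$ to $0$ for $j>s$. Then only finitely many blocks grow at each stage.

Give each block a uniformly random linear order, independently of the other blocks. The algorithm fixes these orders gradually. After stage $s$ it has fixed the first $\ell(j,s)$ elements of the order on $I_j$, for every $j$, and has enumerated them into $A$. Along the way it declares certain events *forbidden*. The *potential* is the sum of the probabilities of all events forbidden so far, conditional on what has been fixed.

**Algorithm** $\mathcal C$

**for** $s:=1,2,\ldots$ **do**

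**Step 1.** Put $a_j=\ell(j,s-1)$. Consider every triple $(n,J,(b_j)_{j\in J})$ such that:

- $2\le n\le s$, and some block contained in $[1,n]$ grows at stage $s$;
- $J$ is a nonempty set of indices of blocks contained in $[1,n]$;
- $a_j<b_j\le|I_j|$ for all $j\in J$.

For each such triple put
$$L=\sum_{j\in J}\left(\log\binom{|I_j|-a_j}{b_j-a_j}-7\log n\right).$$
Forbid the following event: there is an $x\in\{0,1\}^n$ with $C^s(x|n)<L$ such that, for every $j\in J$, the positions in $I_j$ where $x$ has a 1 are exactly the first $b_j$ elements of the order on $I_j$.

**Step 2.** Fix the next $\ell(j,s)-a_j$ elements of each order in a way that does not increase the potential. Enumerate them into $A$. **od**

**End of Algorithm**

At each stage the potential depends on finitely many blocks and is a rational number that we can compute. Its value before Step 2 is the average of its values after the finitely many possible choices. So a suitable choice exists and can be found.

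Consider an event at the moment it is forbidden. A given $x$ witnesses it with conditional probability at most $\prod_{j\in J}\binom{|I_j|-a_j}{b_j-a_j}^{-1}$. Fewer than $2^{L+1}$ strings have $C^s(x|n)<L$. So the event adds at most $2n^{-7|J|}\le n^{-6|J|}$ to the potential.

A given $n$ is considered at no more than $n$ stages. At each of them there are at most $n^i$ sets $J$ of size $i$, and each has at most $n^i$ vectors $(b_j)$. Hence the potential never exceeds
$$\sum_{n\ge2}n\sum_{i\ge1}n^{-4i}\le\sum_{n\ge2}2n^{-3}<1.$$

Suppose (4) fails for some $n,s,J$. Then $n\le s$. Indices with $\ell(j)=\ell(j,s)$ contribute negative terms, so we may delete them from $J$. The remaining set is nonempty, since complexity is nonnegative.

Let $s'>s$ be the first stage after $s$ at which a block with index in $J$ grows. At that stage $a_j=\ell(j,s)$ for all $j\in J$, and Step 1 forbids the event for $(n,J,(\ell(j))_{j\in J})$. Its threshold $L$ is the right side of (4). Since $C^{s'}\le C^s$, the string $\chi^A_{1:n}$ witnesses this event once these blocks have stopped growing. The event then has conditional probability 1, which contradicts the bound on the potential. $\Box$

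There is a matching upper bound. For a r.e. set $A$, write $a_N=|A\cap[1,N]|$.

**Lemma 6.** *From a program that enumerates $A$ one can effectively find a partial recursive function $G(N,a)$, defined exactly when $0\le a\le a_N$, such that the relation $G(N,a)\le s$ is decidable and, for $2\le n\le N$ and $a\le a_N$,*
$$C^{G(N,a)}(\chi^A_{1:n}|n)\le\log\binom{N-a}{a_N-a}+O(\log N).$$

*Proof.* Consider a machine with condition $n$ whose input consists of self-delimiting codes of the enumerating program and of $N,a,b$, followed by an index $i<\binom{N-a}{b}$. It waits for the first $a$ elements of $A\cap[1,N]$ to appear. It adds the $i$th subset of size $b$ of the other $N-a$ positions, and prints the first $n$ bits of the characteristic sequence of the result.

For $a\le N$, let $G(N,a)$ be the largest running time of $U$ simulating this machine, over all $n\le N$, $b\le N-a$, and $i$. These finitely many computations all halt if $a\le a_N$, and none halts otherwise. For $b=a_N-a$ and the correct $i$, the output is $\chi^A_{1:n}$. $\Box$

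**Lemma 7.** *Let $N$ be the least power of two with $N\ge n$. The following hold for all sufficiently large $n$ and all $s$.*

(i) *For a fixed r.e. set $A$,* $\ \min\{n,C^s(\chi^A_{1:n}|n)\}=O\big(n\,h(\delta(N,s))+\log n\big)$.

(ii) $n\,h(\delta(N,s))=O\big(\min\{n,C^s(\chi^K_{1:n}|n)\}+\log n\big)$.

*Proof.* (i) Take $G$ from Lemma 6. First suppose $s<G(N,0)$. The schedule that jumps from 0 to 1 at time $G(N,0)$ has tail 1 at $s$. Lemma 2(ii) then gives $\delta(N,s)=\Omega(1)$, and the claim follows.

Otherwise, let $a$ be largest with $G(N,a)\le s$. Consider the schedule
$$\lambda(N,s)=\frac{|\{a'\le N:G(N,a')\le s\}|}{N+1}.$$
Each of $a+1,\ldots,a_N$ is counted in its tail at $s$. By Lemma 2(ii),
$$(a_N-a)/N\le2\lambda^+(N,s)=O(\delta(N,s)+1/N).$$
Lemma 6, (1), and $N<2n$ now give
$$C^s(\chi^A_{1:n}|n)\le N\,h\Big(\frac{a_N-a}N\Big)+O(\log N)=O\big(n\,h(\delta(N,s))+\log n\big).$$

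(ii) We construct a suitable r.e. set and then locate it inside $K$. We need the following estimate. Let $M\ge1$ and $0\le a,D\le M$ be integers, and let $x\ge0$ satisfy $D\ge Mx-1$. Then
$$\log\binom{4M-a}{D}\ge M\,h(D/M)\ge M\,h(x)-\log(eM).\tag{5}$$
The first inequality follows from $\binom{3M}{D}\ge(3M/D)^D$ and $3>e$, and is trivial for $D=0$. The second follows from (1).

For $k\ge1$, let $I_k$ consist of the $2^k$ numbers identified with strings of length $k$. Its largest element is $n_k=2^{k+1}-2$. Apply Lemma 5 with
$$\ell(k,s)=\lfloor2^{k-2}\gamma(2^k,s)\rfloor,$$
and call the resulting set $A$. By (4) with $J=\{k\}$ and by (5), for all $k\ge2$ and all $u$,
$$C^u(\chi^A_{1:n_k}|n_k)\ge2^{k-2}h(\gamma^+(2^k,u))-O(k).\tag{6}$$

Choose $\sigma$ such that $U(\sigma p,\epsilon)$ halts exactly when $p\in A$. Put $d=|\sigma|+2$ and write $N=2^{k+d}$. Then $n>2^{k+|\sigma|+1}$, so every string $\sigma p$ with $|p|\le k$ is a number below $n$. Hence $\chi^A_{1:n_k}$ can be read off from $\chi^K_{1:n}$.

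Consider the machine with condition $n_k$ whose input is a self-delimiting code of $n$ followed by a program $p'$. It runs $U(p',n)$ and reads off those bits from the output. Let $F(2^k,s)$ be the largest running time of $U$ simulating this machine, over all $n$ with $2^{k+d-1}<n\le2^{k+d}$ and all $|p'|\le n$ for which $U(p',n)$ halts within $s$ steps with an $n$-bit output. Put $F=0$ if there is no such computation, or if the first argument is not a power of two. Then $F$ is total recursive.

If $C^s(\chi^K_{1:n}|n)>n$, then the claim holds because $h$ is bounded. Otherwise, with $u=F(2^k,s)$,
$$C^u(\chi^A_{1:n_k}|n_k)\le C^s(\chi^K_{1:n}|n)+O(\log n).\tag{7}$$
Apply Lemma 2(i), then Lemma 2(ii) to the schedule $\lambda(m,s)=\gamma(2^dm,s)$ and the function $F$, and then Lemma 2(i) again:
$$\delta(N,s)=O\big(\lambda^+(2^k,s)\big)=O\big(\delta(2^k,u)+2^{-k}\big)=O\big(\gamma^+(2^k,u)+2^{-k}\big).$$
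By (1), this gives $n\,h(\delta(N,s))=O\big(2^kh(\gamma^+(2^k,u))+k\big)$. The claim follows from (6) and (7). $\Box$

**Corollary 1.** *Uniformly over all time bounds $t$, we have $\beta_K(t)=\Theta(h(\pi(t)))$, and $\beta_A(t)=O(h(\pi(t)))$ for each fixed r.e. set $A$.*

*Proof.* Put $s=t(n)$ in Lemma 7 and divide by $n$. Since $t$ is nondecreasing, $\delta(N,t(n))\ge\delta(N,t(N))$, with equality when $n=N$. So $\liminf_n\delta(N,t(n))=\delta_2(t)$. As $h$ is continuous and nondecreasing, Lemma 3 and (1) give the result. $\Box$

**Corollary 2.** *Item* (iii) *of Theorem 1 holds.*

*Proof.* The statement about $\delta$ follows from Lemmas 3 and 4.

Suppose $\sum_kw(k)/k<\infty$. By Lemma 4 there is a $c>0$ such that every $k$-bit time bound satisfies $\pi(t)\ge c2^{-k}w(k)/k$. We may take $c$ so small that $cw(k)/k\le1$ for all $k$. Then $h(\pi(t))\ge c2^{-k}w(k)$, and Corollary 1 gives the required bound for $K$.

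Suppose $\sum_kw(k)/k=\infty$. Let $v(k)=\min\{1,w(k)/k\}$ if this number is at least $1/k^2$, and let $v(k)=0$ otherwise. Then $\sum_kv(k)=\infty$. For every $\eta\in(0,1)$, Lemma 4 supplies a $k$ and a $k$-bit time bound $t$ with $\pi(t)<\eta2^{-k}v(k)$. In particular $v(k)\ge1/k^2$, so
$$h(\pi(t))\le\eta2^{-k}v(k)\big(\log(e/\eta)+k+2\log k\big)\le\eta\big(\log(e/\eta)+3\big)\,2^{-k}w(k).$$
The factor $\eta(\log(e/\eta)+3)$ tends to 0 with $\eta$. By Corollary 1, no r.e. set $A$ and constant $c>0$ can work. $\Box$

Recall that a r.e. set is *high* if its jump has degree $\mathbf 0''$. Martin [9] proved that such a set computes a function dominating all total recursive functions.

**Corollary 3.** *Every high r.e. degree contains a r.e. set $A$ with $\beta_A(t)=\Theta(h(\pi(t)))$, uniformly over all time bounds $t$.*

*Proof.* Let $B$ be a high r.e. set, and let $f$ be a $B$-recursive function that dominates all total recursive functions. Since $B$ is r.e., the modulus lemma [12] gives a recursive approximation $f_s(k)$ to $f(k)$ with a $B$-recursive modulus of convergence. Put $u(k,s)=\max_{s'\le s}f_{s'}(k)$. Its limit $u(k)\ge f(k)$ is $B$-recursive.

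Apply Lemma 5 to the following blocks. For each $k\ge2$ take a block of size $2^k$, followed by a block of size 1. The small block is filled when $k$ enters $B$. With $m=2^{k+3}$, the prescribed number of elements in the large block at stage $s$ is
$$\lfloor2^{k-2}\mu(m,\min\{s,u(k,s)\})\rfloor.$$
The resulting set $A$ computes $B$. Conversely, $B$ computes the final number of elements in every block, and so it computes $A$.

For each rational $q<\alpha$ we have $u(k)\ge t_q(m)$ for all large $k$. Hence $\mu(m)-\mu(m,u(k))\to0$. Given $n$, let $2^k$ be the size of the last large block contained in $[1,n]$. Then $n\le m$. By (2), the prescribed number for this block grows after stage $t(n)$ by at least
$$2^{k-2}\big(\mu(m,u(k))-\mu(m,t(m))\big)-1\ge2^{k-2}\big(\pi(t)-o(1)\big)-1.$$
Since $2^{k-2}\ge n/32$, inequalities (4) and (5) give $\beta_A(t)\ge h(\pi(t))/32$. The upper bound is in Corollary 1. $\Box$

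## 5 Finitely Many Time Bounds

The constant factors so far depend on the reference machines. Against a given finite list of programs the optimal rate can be found exactly, and it does not depend on them.

**Lemma 8.** *Let $r\ge1$.*

(i) *From any programs $p_1,\ldots,p_r$ one can effectively find a r.e. set $A$ with $\beta_A(t)\ge1/Z_r$ for every time bound $t$ among the partial functions $U(p_i,\cdot)$.*

(ii) *This is false for every constant $c>1/Z_r$ in place of $1/Z_r$.*

*Proof.* For $a>0$, the function
$$z\mapsto zH(a/z)=z\log z-a\log a-(z-a)\log(z-a)$$
increases strictly from $0$ to $\infty$ on $[a,\infty)$. Its value at $z=2a$ is $2a$. So the $Z_i$ are well-defined recursive reals with $Z_1=1$ and $Z_i<Z_{i+1}\le2Z_i$.

Put $z_i=Z_{r-i}/Z_r$ for $0\le i\le r$. This will be the fraction of a block that is still empty after $i$ writes. We have $z_0=1$, $z_{r-1}=1/Z_r$, and $z_i/2\le z_{i+1}<z_i$. By the definition of the $Z_i$ and the monotonicity just noted,
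$$z_iH(z_{i'}/z_i)\ge1/Z_r\quad\text{for }0\le i<i'\le r,\quad\text{with equality if }i'=i+1.\tag{8}$$

(i) Take blocks with $|I_j|=j$. Compute integers $0=b_0(j)\le\cdots\le b_r(j)\le j$ with $b_i(j)=(1-z_i)j+O(1)$. Let $\nu(j,s)$ be the number of indices $i$ for which $U(p_i,j^4)$ halts within $s$ steps with output less than $s$. Apply Lemma 5 with
$$\ell(j,s)=b_{\nu(j,s)}(j).$$

Suppose one of the programs computes a time bound $t$. Given $n$, put
$$J=\{j:I_j\subseteq[1,n],\ j^4\ge n\}.$$
Then $|J|=O(\sqrt n)$ and $\sum_{j\in J}j=n-O(\sqrt n)$.

For $j\in J$ we have $t(j^4)\ge t(n)$. So the program for $t$ is not counted in $i=\nu(j,t(n))$, but it is counted in $i'=\lim_s\nu(j,s)$. Hence $i<i'$, and by (8),
$$\log\binom{j-b_i(j)}{b_{i'}(j)-b_i(j)}=j\,z_iH(z_{i'}/z_i)+o(j)\ge j/Z_r-o(j).$$
The error term is uniform, since there are finitely many pairs $i,i'$. Summing in (4) gives $C^t(\chi^A_{1:n}|n)\ge n/Z_r-o(n)$.

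(ii) Suppose an algorithm achieves some $c>1/Z_r$. Given a program that enumerates a set $A$, take $G$ from Lemma 6. For $0\le i<r$, consider the r.e. set
$$P_i=\{(n,a):\ n\ge2,\ 0\le a\le a_n,\ n-a<z_in+1\}.$$
Define a partial recursive function $\psi_i$ as follows.

**Algorithm** $\psi_i(m)$

For each $m'\le m$, wait for the first pair $(n,a)$ with $n\ge m'$ in the enumeration of $P_i$. Output the largest value $G(n,a)$ over the pairs so found. **End of Algorithm**

Programs for $\psi_0,\ldots,\psi_{r-1}$ are obtained effectively from the program for $A$. By the recursion theorem, we can choose the program for $A$ so that the supposed algorithm, applied to these $r$ programs, yields the same set $A$.

The set $P_0$ is infinite, since it contains every pair $(n,0)$ with $n\ge2$. Let $i<r$ be largest such that $P_i$ is infinite. Then $\psi_i$ is total and nondecreasing, so $\beta_A(\psi_i)\ge c$.

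Every pair $(n,a)$ found by $\psi_i$ is found for some $m'\le n$, and hence satisfies $\psi_i(n)\ge G(n,a)$. Such pairs occur with arbitrarily large $n$. Along these pairs, Lemma 6 gives
$$(c-o(1))\,n\le\log\binom{n-a}{a_n-a},\qquad n-a\le\lceil z_in\rceil.\tag{9}$$

If $i=r-1$, then the logarithm in (9) is at most $n-a<n/Z_r+1$. This contradicts $c>1/Z_r$.

If $i<r-1$, then $P_{i+1}$ is finite, so $n-a_n\ge z_{i+1}n+1$ for all large $n$. Therefore
$$a_n-a\le(z_i-z_{i+1})n\le z_in/2.$$
The logarithm in (9) is then at most
$$\log\binom{\lceil z_in\rceil}{\lfloor(z_i-z_{i+1})n\rfloor}=n\,z_iH(z_{i+1}/z_i)+o(n)=n/Z_r+o(n)$$
by (8). This is again a contradiction. $\Box$

## 6 Conclusions

For nondecreasing recursive time bounds, both constants are governed by the probability $\pi(t)$ of dominating $t$ at random. The constant of [4] counts the objects that an enumeration has not produced by time $t$. Barzdins's constant also measures the information needed to locate them, which accounts for the extra factor $\log(e/\pi(t))$. To gain this factor, a r.e. set lets different time bounds share positions, as successive messages share the cells of a write-once memory. Against a given finite list of programs the optimal rate is exactly the rate of such a memory.
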